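# What Do In-Distribution Labels Provably Contribute to Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Sun and Li (2024) state a lower bound on how much in-distribution (ID) labels improve a linear probe for out-of-distribution (OOD) detection in a spectral graph model. This paper asks whether the bound has a short proof. As stated it has none, because it is false. We give an instance satisfying all of their assumptions in which the bound is positive and labels increase the error, for every label weight and every positive constant in the bound. We then prove a replacement under the same assumptions. It determines the effect of labels up to an explicit quadratic remainder, so its linear coefficient is optimal. The proof rests on one observation: labels move the span of the features by an explicit linear map. No eigenvalue, eigenvector or pseudoinverse is differentiated. In a balanced setting, the same argument gives a lower bound of the originally proposed form, with no remainder.

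## 1 Introduction

An OOD detector can be built on features trained with or without ID class labels. Du, Sun and Li [1] compare the two options by representing the data as a graph, to which labels add edges of weight $\phi_l$. Their main theorem asserts that the resulting reduction $\mathcal G$ in least-squares probing error satisfies

$$\mathcal G\ \ge\ \frac{C\phi_l}{N+M}\,\epsilon. \tag{1}$$

Here $N$ and $M$ count the ID and OOD points, $C>0$, and $\epsilon$ is an explicit function of the graph. Their argument, the only one we know of, takes five steps and four auxiliary lemmas, and differentiates a pseudoinverse and each leading eigenvalue and eigenprojector. We ask:

> ***RQ: What is the correct form of this bound, and how simply can it be proved?***

Inequality (1) cannot be proved at its stated strength, since it already fails on five points (Theorem 1). What we prove is a corrected theorem with the same model, assumptions and quantity $\mathcal G$, but a different coefficient.

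The proof is short because the hypothesis of [1] prevents the leading eigenspace from moving when $\phi_l$ is small. The span of the labeled features is then the image of the unlabeled span under an explicit matrix. Applying this matrix to the best unlabeled prediction bounds $\mathcal G$ from below. The same step on orthogonal complements bounds it from above.

The paper makes three contributions.

- We refute (1) for all $C,\phi_l>0$, under both definitions of the features used in [1] (Theorem 1).
- We prove matching lower and upper bounds on $\mathcal G$, up to a quadratic remainder, from two elementary lemmas (Theorem 2).
- In a balanced setting we remove the remainder. There, labels help exactly when the unlabeled probe varies within some ID class (Theorem 3).

## 2 Problem Setup

We use the model of [1]. There are $c$ ID classes with priors $\pi_i>0$ and distributions $\mathbb P_{l_i}$, and $\mathbb P_{\rm id}=\sum_i\pi_i\mathbb P_{l_i}$. A raw ID sample $\bar x$ is augmented according to a probability distribution $\mathcal T(\cdot\mid\bar x)$ on a set $\mathcal X_{\rm id}$ of $N$ points. Put

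$$A^{(u)}_{xx'}=\mathbb E_{\bar x\sim\mathbb P_{\rm id}}\mathcal T(x\mid\bar x)\mathcal T(x'\mid\bar x),\qquad (\mathfrak q_i)_x=\mathbb E_{\bar x\sim\mathbb P_{l_i}}\mathcal T(x\mid\bar x).$$

The matrix $A^{(u)}$ is positive semidefinite, and the columns $\mathfrak q_i$ of $\mathfrak q\in\mathbb R^{N\times c}$ are probability vectors. The degree vector

$$\zeta=A^{(u)}\mathbf 1=\sum_i\pi_i\mathfrak q_i \tag{2}$$

is taken to be positive. The normalized adjacency matrix $S=\operatorname{diag}(\zeta)^{-1/2}A^{(u)}\operatorname{diag}(\zeta)^{-1/2}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$. We set $\lambda_{N+1}=0$.

A further set $\mathcal X_{\rm ood}$ of $M$ points is linked to the ID points by a nonnegative matrix $B\in\mathbb R^{M\times N}$, and to the classes by a nonnegative matrix $\mathfrak p\in\mathbb R^{M\times c}$. In [1], $S$ and $B$ are written $\tilde{\mathbf A}^{(u)}$ and $\tilde{\mathbf A}^{(u)}_{\rm OI}$. Their $\mathfrak p$ vanishes when no ID sample augments to an OOD point, and is positive in their simulation. We allow both cases.

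Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\operatorname{col}$ is the column space.

## 3 Analysis Framework

**Overview.** The label weight $t$ indexes a family of graphs and features. As in [1, Appendix C.1], the unlabeled case is $t=0$ and the labeled case is $t=\phi_l$.

### 3.1 Graph Formulation

Fix $\phi_u>0$ and let $\Delta=\operatorname{diag}(\sum_i\mathfrak q_i)$. For $t\ge0$ define

$$A_t=\phi_uA^{(u)}+t\,\mathfrak q\mathfrak q^\top,\qquad D_t=\operatorname{diag}(A_t\mathbf 1)=D_0+t\Delta,$$

$$S_t=D_t^{-1/2}A_tD_t^{-1/2},\qquad B_t=\phi_uB+t\,\mathfrak p\mathfrak q^\top .$$

Thus $S_0=S$. The label edges have Laplacian $L=\Delta-\mathfrak q\mathfrak q^\top$. For a matrix $h$ with rows $h_x$ indexed by $\mathcal X_{\rm id}$,

$$\langle h,Lh\rangle=\sum_i\operatorname{Var}_i(h),\qquad \operatorname{Var}_i(h)=\mathbb E_{x\sim\mathfrak q_i}\|h_x\|^2-\|\mathbb E_{x\sim\mathfrak q_i}h_x\|^2. \tag{3}$$

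In particular $0\preceq L\preceq\Delta$ and $L\mathbf 1=0$.

### 3.2 Spectral Representations

Let the diagonal matrix $\Sigma_t$ hold the $k$ largest eigenvalues of $S_t$, and let $V_t$ hold corresponding orthonormal eigenvectors. The ID and OOD features are the rows of

$$Z_t=W_t^{-1/2}\begin{pmatrix}V_t\Sigma_t^{1/2}\\ B_tV_t\Sigma_t^{-1/2}\end{pmatrix}.$$

Two choices of $W_t$ occur in [1].

- **Scaled features** (their Section 4.1) use $W_t=\operatorname{diag}\big(D_t,\operatorname{diag}(B_t\mathbf 1)\big)$. Here $B$ must have positive row sums.
- **Unscaled features** (their Appendix C.1) use $W_t=I$.

These can give different least-squares errors, so we treat both. In each case $W_t=W_0(I+t\Omega)$ for a nonnegative diagonal matrix $\Omega$.

**Assumption 1.** We have $\lambda_k>0$ and $\lambda_k\ge\tau\lambda_{k+1}$ for some $\tau>1$. Moreover, $V_0\Sigma_0^{-1}V_0^\top\mathfrak q_i=\mathfrak q_i$ for every $i$.

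The last condition is the final identity in Assumption 2 of [1]. It places $\mathfrak q_i$ in $\operatorname{col}V_0$, which is the rest of that assumption. Multiplying it by $S$ gives

$$S\mathfrak q_i=\mathfrak q_i. \tag{4}$$

Since $A_t\succeq A_0$, every $\Sigma_t$ is invertible. Our positive results do not need the stronger gap $\tau>k$ of their Assumption 1, and our counterexample satisfies it.

## 4 Theoretical Results

We describe how labels change the features (Section 4.1) and how such a change affects a probe (Section 4.2). The counterexample and the corrected bounds follow in Section 4.3. All proofs are in the appendices, and none uses a result of [1].

### 4.1 Representations With and Without Labels

Let $d_-$ and $d_+$ be the smallest and largest diagonal entries of $D_0^{-1}\Delta$. Define

$$U_t=W_0^{-1/2}\begin{pmatrix}-D_t^{-1/2}LD_t^{-1/2}&0\\ \mathfrak p\mathfrak q^\top&0\end{pmatrix}W_0^{1/2},\qquad T_t=(I+t\Omega)^{-1/2}(I+tU_t).$$

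**Lemma 1 (Labels act linearly).** *Under Assumption 1, if $1+td_+<\tau(1+td_-)$, then $\operatorname{col}Z_t=T_t\operatorname{col}Z_0$.*

Informally, $T_t$ smooths ID predictions within classes, adds multiples of the class means to OOD predictions, and corrects for the new degrees.

### 4.2 Evaluation Target

Let $y\in\mathbb R^{(N+M)\times2}$ have row $(1,0)$ at ID points and $(0,1)$ at OOD points. For a subspace $\mathcal U$, let $\operatorname{res}(\mathcal U)$ be the sum of the squared distances from the two columns of $y$ to $\mathcal U$. The probing error and error difference of [1] are

$$\overline R(Z)=\frac{2\operatorname{res}(\operatorname{col}Z)}{N+M}\in[0,2],\qquad \mathcal G=\overline R(Z_0)-\overline R(Z_{\phi_l}).$$

**Lemma 2 (Comparing two probes).** *Let $f$ be the columnwise orthogonal projection of $y$ onto $\mathcal U$, let $e=y-f$, and let $T$ be invertible. Then $g=\operatorname{res}(\mathcal U)-\operatorname{res}(T\mathcal U)$ satisfies*

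$$2\langle e,(T-I)f\rangle-\|(T-I)f\|_F^2\ \le\ g\ \le\ 2\langle e,(I-T^{-1})f\rangle+\|(I-T^{-1})^\top e\|_F^2 .$$

From now on $f$ and $e$ refer to $\mathcal U=\operatorname{col}Z_0$, so they are the prediction and residual of the best *unlabeled* probe. Subscripts ${\rm id}$ and ${\rm ood}$ denote their two blocks of rows.

### 4.3 Error Bounds

The coefficient in the published inequality (1) is

$$\epsilon=2\sum_i\mathfrak p_i^\top B\mathfrak q_i+(1-X)\sum_i\|\mathfrak q_i\|^2+r^2\Big(\frac{2(\tau-k)}{\tau-1}X-2\Big)\sum_i\|\mathfrak q_i\|_1, \tag{5}$$

where $X=\|B\|_F^2\|S\|_F^2$ and $r$ is the largest norm of an ID row of $Z_0$.

**An illustrative example.** Take two classes of $n\ge2$ points each, with $\mathbb P_{\rm id}$ uniform on the $N=2n$ points. An augmentation keeps its input with probability $1/3$, and otherwise draws a uniform point of the same class. Let $k=2$, $1\le M<N$ and $0<\phi_u\le N$. Set every entry of $B$ to $\beta\ge(MN)^{-1/2}$, and every entry of $\mathfrak p$ to $\rho\ge0$.

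**Theorem 1 (The published bound fails).** *The example satisfies Assumption 1 with $\tau=9>k$. For both kinds of features and every $\phi_l>0$,*

$$\epsilon\ge\frac1n\qquad\text{and}\qquad\mathcal G\le0.$$

*Moreover, $\mathcal G<0$ if the features are scaled or $\rho>0$. Hence (1) fails for every $C>0$.*

The choice $\phi_u=N$ gives the normalization $D_0=I$ adopted in the proof in [1]. Small $\phi_l$, large $N$ and $M$, and an instance-dependent $C$ therefore do not repair the statement.

**Where the published argument breaks.** It first equates $\mathcal G$ with its linearization in $\phi_l$. It then bounds the slope of $\mathcal G$ below by a positive multiple of the slope of $\|Z_t\|_F^2$ (their Lemma 3 and Appendix C.1, Step 2). No general inequality of this kind holds. Replacing $Z_t$ by $(1+at)Z_t$ leaves $\mathcal G$ and $Z_0$ unchanged, and makes the second slope arbitrarily large as $a\to\infty$.

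**The corrected bound.** Define

$$\epsilon_\star=\big\langle e,(U_0-\tfrac12\Omega)f\big\rangle,\qquad \gamma=\max\Big\{\|U_0\|,\ \|\Omega\|,\ \frac{\tau d_+}{\tau-1}\Big\}.$$

Neither depends on $\phi_l$, and both are computed without the labeled features.

**Theorem 2 (Error difference with and without ID labels).** *Under Assumption 1, for both kinds of features and every $\phi_l>0$,*

$$\Big|\,\mathcal G-\frac{4\phi_l}{N+M}\,\epsilon_\star\Big|\ \le\ 52\,\gamma^2\phi_l^2 .$$

*In particular,*

$$\mathcal G\ \ge\ \frac{2\phi_l}{N+M}\,\epsilon_\star\qquad\text{whenever}\qquad 0<\phi_l\le\frac{\epsilon_\star}{26\gamma^2(N+M)} .$$

This also identifies the instances on which (1) survives. For fixed $C$ and all sufficiently small $\phi_l$, it holds if $C\epsilon<4\epsilon_\star$ and fails if $C\epsilon>4\epsilon_\star$.

The coefficient is easiest to interpret for unscaled features on a regular graph, meaning $\zeta=\mathbf 1/N$. The ID rows of $y$ are all equal, so $Le_{\rm id}=-Lf_{\rm id}$. Writing $\mu_i=\mathbb E_{x\sim\mathfrak q_i}f_x$, we obtain from (3)

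$$\epsilon_\star=\frac N{\phi_u}\sum_i\operatorname{Var}_i(f_{\rm id})+\sum_i\sum_{x\in\mathcal X_{\rm ood}}(\mathfrak p_i)_x\,\langle e_x,\mu_i\rangle. \tag{6}$$

> **Theorem 3 (Balanced case, without remainder).** *Suppose Assumption 1 holds, the graph is regular, $\pi_i=1/c$, $\mathfrak p=0$, and the features are unscaled. For any $\phi_l>0$ put $\kappa=c\phi_l/\phi_u$ and $C=2(2+\kappa)/(1+\kappa)^2$. Then*
>
> $$0\ \le\ \frac{C\phi_l}{N+M}\,\epsilon_\star\ \le\ \mathcal G\ \le\ (1+\kappa)^2\frac{C\phi_l}{N+M}\,\epsilon_\star\ \le\ \frac{2\kappa(2+\kappa)}{\lambda_k^2}\,\|B_0\|^2 .$$

**Interpretation.**

1. *Labels help by removing variation within classes.* In Theorem 3 they never hurt, and they help exactly when the unlabeled prediction is nonconstant on the support of some $\mathfrak q_i$.
2. *Weakly connected OOD data gains little.* The last inequality of Theorem 3 confirms, in that setting, the far-OOD intuition of [1].
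3. *Strongly connected OOD data need not gain.* Theorem 1 allows $\|B\|_F$ to be arbitrarily large.

## 5 Verification on Small Examples

Both examples have $N=4$, $M=1$, $c=2$, $\phi_u=1$ and $\mathfrak p=0$.

**Labels hurt.** Take the illustrative example with $n=2$, $\beta=1/2$ and scaled features. Formula (7) below gives

$$\mathcal G=\frac{24}5\Big(\frac1{9/2+\phi_l}-\frac29\Big)=-\frac{32}{135}\phi_l+O(\phi_l^2).$$

To compute $\epsilon_\star$ independently, note that $U_0f=0$ and $\Omega=\operatorname{diag}(2,2,2,2,0)$. At each ID point $f_x=\frac29(4,1/\sqrt2)$ and $\langle e_x,f_x\rangle=2/27$. Hence $\epsilon_\star=-8/27$, and Theorem 2 gives the same slope $\frac45\epsilon_\star=-32/135$. The published coefficient is at least $1/2$.

**Labels help.** Keep the two classes, let $\mathcal T$ be the identity, and take $k=4$, $B=(1,0,0,0)$, $\phi_l=1/2$ and unscaled features. Then $\operatorname{col}Z_t$ is the hyperplane orthogonal to $(-BS_t^{-1},1)$. Labels change $BS_t^{-1}$ from $(1,0,0,0)$ to $(\frac32,-\frac12,0,0)$. So $\operatorname{res}$ falls from $1$ to $4/7$, and $\mathcal G=6/35$. Here $\epsilon_\star=1/2$ and $\kappa=1$, and Theorem 3 gives $3/40\le\mathcal G\le3/10$.

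## 6 Related Work

**OOD detection theory.** The closest work is Du, Sun and Li [1], to whom the question, the model, the assumption and the quantity $\mathcal G$ are due. Our counterexample concerns their theorem and does not contradict their experiments. Wang and Li [2] use a related graph model to study OOD detection together with OOD generalization. Yang, Yu and Desell [3] give information-theoretic conditions under which detection without labels fails. We know of no earlier correction of (1).

**Spectral representation learning.** HaoChen et al. [4] introduced the augmentation graph and its contrastive loss. Sun, Shi and Li [5] treat labels as a low-rank perturbation of that graph and expand a clustering measure to first order. We inherit that viewpoint through [1]. The least-squares surrogate for probing error appears in [6], and the OOD features are an out-of-sample extension in the sense of [7].

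**Matrix analysis.** Lemma 2 is the standard device of testing a least-squares problem and its dual at feasible points. Its first-order term agrees with the derivative of the variable projection residual of Golub and Pereyra [8]. Lemma 1 uses the textbook description of the kernel of a graph Laplacian [9]. The step specific to this paper is the factorization in Lemma 1.

## 7 Conclusion

The main inequality of [1] is false. Under its assumptions, however, the effect of labels has an exact first-order coefficient with a short proof and an explicit remainder.

Two limitations remain. First, $\epsilon_\star$ depends on the unlabeled probe and not only on norms of the adjacency matrices. Second, the inherited assumption is restrictive: the proof of Lemma 1 shows that it makes each $\mathfrak q_i$ constant on every connected component of the unlabeled graph. For a connected graph with distinct class distributions, the leading eigenspace can rotate, and our bounds do not cover that case.

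## Appendix A: Proofs of Main Theorems

### A.1 Proof of Theorem 1

**Step 1: the features.** Let $\Pi$ be the orthogonal projector onto the span of the two class indicators. The augmentation matrix is $\frac13I+\frac23\Pi$, and $NA^{(u)}$ is its square. Therefore

$$S=NA^{(u)}=\tfrac19I+\tfrac89\Pi,\qquad \mathfrak q\mathfrak q^\top=\Pi/n,\qquad D_t=a_tI,\qquad B_t=b_t\mathbf 1\mathbf 1^\top,$$

where $a_t=\phi_u/N+t/n$ and $b_t=\phi_u\beta+t\rho/n$.

The matrix $S_t$ has eigenvalue $1$ on the range of $\Pi$, and eigenvalue $a_0/(9a_t)$ on its complement. So $\Sigma_t=I$, and we may take the columns of $V_t$ to be the class indicators divided by $\sqrt n$. Their span contains each $\mathfrak q_i$, so Assumption 1 holds with $\tau=9$.

**Step 2: the published coefficient.** We have $\|B\|_F\ge1$ and $\|S\|_F^2\ge2$, so $X\ge2$. Also $\sum_i\|\mathfrak q_i\|^2=2/n$ and $\sum_i\|\mathfrak q_i\|_1=2$. Finally, $r^2$ is $1/n$ for unscaled features and $1/(na_0)\ge1/n$ for scaled features. The first term of (5) and the coefficient of $r^2$ are nonnegative, so

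$$\epsilon\ \ge\ \frac2n(1-X)+\frac2n\Big(\frac74X-2\Big)=\frac2n\Big(\frac34X-1\Big)\ \ge\ \frac1n .$$

**Step 3: the error difference.** The sum of the two columns of $Z_t$ is proportional to $w=(\mathbf 1_N,m_t\mathbf 1_M)$. Here $m_t=Nb_t$ for unscaled features and $m_t=\sqrt{Na_tb_t}$ for scaled features. The difference of the two columns is orthogonal to $w$ and to both columns of $y$. Hence

$$\operatorname{res}(\operatorname{col}Z_t)=N+M-\frac{N^2+M^2m_t^2}{N+Mm_t^2}=N-\frac{N(N-M)}{N+Mm_t^2},$$

and so

$$\mathcal G=\frac{2N(N-M)}{N+M}\left(\frac1{N+Mm_{\phi_l}^2}-\frac1{N+Mm_0^2}\right). \tag{7}$$

The function $m_t$ is positive and nondecreasing. It is strictly increasing if the features are scaled or $\rho>0$. Since $M<N$, the theorem follows. ∎

**Remark.** One might omit the factor $\phi_u$ when defining the unlabeled features. For $1\le\phi_u\le N$ this does not increase $m_0$ and keeps $r^2\ge1/n$, so the counterexample stands.

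The example also contradicts the simplified bound in Theorem 2 of [1]. With $\rho=0$, $\phi_u=N$ and $\|B\|_F=1$, we have $\epsilon=\frac2n(\frac34X-1)$ and $X\le N$. That theorem would require $\epsilon\ge\frac2n(1+2N^2-X)$.

### A.2 Proof of Theorem 2

Write $t=\phi_l$, $u=\gamma t$ and $J=U_0-\frac12\Omega$, so that $\|J\|\le\frac32\gamma$. Since $\|e\|_F^2+\|f\|_F^2=N+M$, every matrix $Y$ satisfies

$$2|\langle e,Yf\rangle|\le(N+M)\|Y\|. \tag{8}$$

If $u\ge1/4$, the quantity to be bounded is at most $2+3u\le44u^2$, by (8) and $|\mathcal G|\le2$. This holds however eigenvalue ties are broken. So assume $u<1/4$. Then $td_+<\tau-1$, and Lemma 1 applies.

**Step 1: $T_t$ is close to $I+tJ$.** For $z\ge0$,

$$0\le1-(1+z)^{-1/2}\le\tfrac12z,\qquad \big|(1+z)^{-1/2}-1+\tfrac12z\big|\le\tfrac38z^2 .$$

Let $G=(I+t\Omega)^{-1/2}$ and $R=(I+tD_0^{-1}\Delta)^{-1/2}$. Both have norm at most $1$ and lie within $u/2$ of $I$. The matrix $U_t$ is obtained from $U_0$ by replacing its upper left block $K$ with $RKR$, so $\|U_t-U_0\|\le\gamma u$. The identity

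$$T_t-I-tJ=\big(G-I+\tfrac t2\Omega\big)+t(G-I)U_0+tG(U_t-U_0)$$

now gives $\|T_t-I-tJ\|\le(\frac38+\frac12+1)u^2\le2u^2$. Hence $\|T_t-I\|\le2u<\frac12$ and $\|T_t^{-1}\|\le2$. Since

$$I-T_t^{-1}=T_t^{-1}(T_t-I)=(T_t-I)-T_t^{-1}(T_t-I)^2,$$

we also have $\|I-T_t^{-1}\|\le4u$ and $\|I-T_t^{-1}-tJ\|\le10u^2$.

**Step 2: compare the probes.** Apply Lemma 2 with $T=T_t$. By Lemma 1, $g=\frac{N+M}2\mathcal G$. Step 1 and (8) give

$$-(2+4)u^2\ \le\ \frac{g-2t\epsilon_\star}{N+M}\ \le\ (10+16)u^2 .$$

Doubling proves the first claim. In the stated range of $\phi_l$ the remainder is at most $2\phi_l\epsilon_\star/(N+M)$, which proves the second. ∎

### A.3 Proof of Theorem 3

By (2), $\Delta=\frac cNI$ and $D_0=\frac{\phi_u}NI$. Thus $d_-=d_+$, and Lemma 1 holds for every $t$. Put

$$\hat L=\tfrac NcL,\qquad s=\frac{\kappa}{1+\kappa},\qquad \sigma=\langle f_{\rm id},\hat Lf_{\rm id}\rangle\ge0 .$$

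Then $0\preceq\hat L\preceq I$ and $T_{\phi_l}=\operatorname{diag}(I-s\hat L,\ I)$. By (6), $\phi_l\epsilon_\star=\kappa\sigma$.

Let $H=(I-s\hat L)^{-1}-I$. Diagonalizing $\hat L$ shows that $\hat L^2\preceq\hat L$, $H\preceq\kappa\hat L$ and $H^2\preceq\kappa^2\hat L$. Both $\hat L$ and $H$ annihilate constants, so $\hat Le_{\rm id}=-\hat Lf_{\rm id}$ and $He_{\rm id}=-Hf_{\rm id}$. Lemma 2 therefore gives

$$(2s-s^2)\,\sigma\ \le\ \frac{N+M}2\,\mathcal G\ \le\ (2\kappa+\kappa^2)\,\sigma .$$

As $2s-s^2=\kappa(2+\kappa)/(1+\kappa)^2$, this proves all but the last inequality.

For the last one, note that $\mathbf 1=N\zeta\in\operatorname{col}V_0$ by (2). So the columns of $e_{\rm id}$ lie in $\operatorname{col}V_0$. The residual $e$ is orthogonal to $\operatorname{col}Z_0=\binom{S}{B_0}\operatorname{col}V_0$, which gives

$$\lambda_k\|e_{\rm id}\|_F^2\le\langle e_{\rm id},Se_{\rm id}\rangle=-\langle e_{\rm ood},B_0e_{\rm id}\rangle\le\sqrt{N+M}\,\|B_0\|\,\|e_{\rm id}\|_F .$$

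Hence $\sigma=\langle e_{\rm id},\hat Le_{\rm id}\rangle\le(N+M)\|B_0\|^2/\lambda_k^2$. ∎

## Appendix B: Necessary Lemmas

### B.1 Proof of Lemma 1

**Step 1: factor out $S$.** For every vector $v$,

$$v^\top(I-S)v=\frac12\sum_{x,x'}A^{(u)}_{xx'}\Big(\frac{v_x}{\sqrt{\zeta_x}}-\frac{v_{x'}}{\sqrt{\zeta_{x'}}}\Big)^2 .$$

By (2) and (4), the left side vanishes for $v=\zeta$ and for each $v=\mathfrak q_i$. So $\zeta$, and then each $\mathfrak q_i$, takes equal values at the two ends of every edge. Thus $D_0$ and $\Delta$ commute with $S$. Also $\mathfrak q^\top S=\mathfrak q^\top$ by (4). It follows that $A_t=D_0S+t\mathfrak q\mathfrak q^\top=(D_t-tL)S$, and so

$$S_t=\big(I-tD_t^{-1/2}LD_t^{-1/2}\big)S,\qquad B_t=B_0+t\,\mathfrak p\mathfrak q^\top S .$$

In block form,

$$W_t^{-1/2}\binom{S_t}{B_t}=T_t\,W_0^{-1/2}\binom{S}{B_0}. \tag{9}$$

**Step 2: the leading eigenspace is fixed.** Since $\lambda_k>\lambda_{k+1}$, the space $\mathcal V=\operatorname{col}V_0$ is a sum of eigenspaces of $S$. Every factor on the right of

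$$S_t=D_t^{-1}D_0S+tD_t^{-1/2}(\mathfrak q\mathfrak q^\top)D_t^{-1/2}$$

commutes with $S$, and hence preserves $\mathcal V$ and $\mathcal V^\perp$. The first term is a product of commuting positive semidefinite matrices. The second is positive semidefinite, and vanishes on $\mathcal V^\perp$ because $\mathfrak q_i\in\mathcal V$.

The eigenvalues of $S_t$ are therefore at least $\lambda_k/(1+td_+)$ on $\mathcal V$ and at most $\lambda_{k+1}/(1+td_-)$ on $\mathcal V^\perp$. By hypothesis the first number is strictly larger, so $\operatorname{col}V_t=\mathcal V$.

Finally, $Z_t\Sigma_t^{1/2}=W_t^{-1/2}\binom{S_t}{B_t}V_t$. Applying both sides of (9) to $\mathcal V$ gives $\operatorname{col}Z_t=T_t\operatorname{col}Z_0$. ∎

### B.2 Proof of Lemma 2

The columns of $Tf$ lie in $T\mathcal U$, so

$$g\ \ge\ \|e\|_F^2-\|y-Tf\|_F^2=\|e\|_F^2-\|e-(T-I)f\|_F^2 .$$

Expanding the square gives the lower bound.

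Now apply that lower bound to $\mathcal U^\perp$ and $T^{-\top}$. This exchanges $e$ and $f$. It also replaces $g$ by $-g$, because $T^{-\top}\mathcal U^\perp=(T\mathcal U)^\perp$ and $\operatorname{res}(\mathcal W)+\operatorname{res}(\mathcal W^\perp)=\|y\|_F^2$ for every subspace $\mathcal W$. Thus

$$-g\ \ge\ 2\langle f,(T^{-\top}-I)e\rangle-\|(T^{-\top}-I)e\|_F^2,$$

which is the upper bound. ∎
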